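# Identifying the Factors That Bind the Cross-Section of Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $r_{it}=h(f_{t1}\lambda_{i1},\dots,f_{tk}\lambda_{ik})+\varepsilon_{it}$, in which the link $h$, the positive factors and loadings, and their number $k$ are all unknown. Call a representation *regular* if its link is continuously differentiable, its log factors and log loadings fill bounded connected domains, and distinct values of either produce distinct returns, also to first order. Among regular representations $k$ is unique, despite the Kolmogorov-Arnold reduction to one factor. Log factors and log loadings are unique up to an affine map unless the link solves one of two explicit differential equations. For analytic links this condition is also necessary. The exceptions are non-generic, include linear models with $k\ge2$, and never occur when $k=1$. Outside them, not knowing the link is asymptotically costless. With comparable panel dimensions, a sufficiently smooth link, bounded latent densities and weakly dependent errors, a constrained least squares estimator of the factors is equivalent in mean square to an oracle that knows the link and the loadings. It can be computed in polynomial time.

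## 1 Introduction

A latent factor can be given an economic meaning only if the data determine it. This paper asks when they do in the model

$$r_{it}=h(f_{t1}\lambda_{i1},\dots,f_{tk}\lambda_{ik})+\varepsilon_{it},\quad i=1,\dots,N,\ t=1,\dots,T.\tag{1}$$

Only the returns $r_{it}$ are observed. The factors $f_{tj}$ and loadings $\lambda_{ij}$ are positive, their number $k$ is unknown, and the link $h$ is an unknown function that need not be monotone.

Borri, Chetverikov, Liu and Tsyvinski (2024a), henceforth BCLT, call the case $k=1$ the HFL model. Using the Kolmogorov-Arnold theorem, they show that every continuous factor model, including (1), can be rewritten as an HFL model. They bound the error of the fitted returns, and they note that identification and convergence rates for the factor itself are harder problems. Their representation makes these problems pressing. If every model has one factor, it is unclear whether either the number of factors or the estimated factor says anything about the economy.

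Our first result settles identification for regular representations, as defined in the abstract and in Assumption 2.1. All regular representations of the same returns have the same $k$. They also have the same log factors and log loadings up to an affine map, unless the link satisfies one of two differential equations. We call such links *exceptional*, and for analytic exceptional links identification does fail. With one factor, no link is exceptional. With two factors, an exceptional link is locally a function of a linear factor index, so the familiar rotation problem is the only obstacle. With any number of factors, a generic link is not exceptional.

Our second result is that the same condition suffices for efficient estimation. Suppose that $N$ and $T$ are of the same order, the link has $\lfloor k/2\rfloor+2$ square-integrable derivatives, the latent variables have bounded densities, and the errors are weakly dependent. We bound the parameters of the least squares problem and require periods with similar returns to receive similar factor values, and likewise for assets. The resulting factor estimates agree, up to $o_P(N^{-1/2})$ in root mean square, with those of an oracle that knows the link and all the loadings. The same holds for the loadings. With independent homoskedastic errors, this gives valid confidence sets for all but a vanishing fraction of the periods. We also estimate $k$ consistently and solve the non-convex problem in polynomial time.

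Both results rest on one observation. The infinitesimal changes of factors and loadings that leave returns unchanged form a finite-dimensional space that is closed under differentiation, so linear algebra classifies them. A compactness argument then turns this classification into a stability inequality that is precise enough at the scale $N^{-1/2}$.

For linear models, the corresponding theory is due to Bai and Ng (2002) and Bai (2003). Chen, Fernández-Val and Weidner (2021) and Wang (2022) treat non-linear models with a known link. Gao (2020) and Mugnier and Wang (2022) identify models with an unknown increasing link of a scalar index. Feng (2023) estimates the common component of a more general model, in which the factors are not separately identified. BCLT announce a companion paper (Borri et al., 2024b) on identification and consistency for $k=1$. We have not seen it and claim no priority for those two statements when $k=1$. To our knowledge, the characterization for general $k$ is new, and so are the efficiency and computation results, even for $k=1$.

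Section 2 studies identification. Section 3 defines the estimator, and Section 4 derives its rate and first-order expansion. Section 5 covers inference, computation and merely continuous links. The Appendix contains the proofs and further discussion of the literature.

## 2 Motivation and Identification

Let $a_t,b_i\in\mathbb R^k$ be the vectors of log factors and log loadings, and put $q(y)=h(e^{y_1},\dots,e^{y_k})$. We also call $q$ the link. Model (1) becomes

$$r_{it}=M_{it}+\varepsilon_{it},\qquad M_{it}=q(a_t+b_i).\tag{2}$$

We treat $\{a_t\}_{t\ge1}$ and $\{b_i\}_{i\ge1}$ as fixed sequences.

Some restriction on representations is needed. The construction of BCLT, based on Schmidt-Hieber (2021), provides a representation with a continuous link and bounded scalar $a_t$ and $b_i$. Once there is one such representation, the single factor can be made to track any series at all.

**Lemma 2.1.** *Let $M_{it}=q(a_t+b_i)$ with $q$ continuous and $a_t,b_i$ bounded scalars. For any bounded scalar sequences $x_t,z_i$ and any $\kappa>0$, we can write $M_{it}=\tilde q(\tilde a_t+\tilde b_i)$ with $\tilde q$ continuous, $|\tilde a_t-x_t|\le\kappa$ and $|\tilde b_i-z_i|\le\kappa$.*

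To see this, round $x_t$ to a multiple $x_t'$ of $\kappa/2$ and $z_i$ to a multiple $z_i'$ of $\kappa/\sqrt8$. There are finitely many pairs of rounded values, and their sums are distinct. Set $\tilde a_t=x_t'+\tau a_t$ and $\tilde b_i=z_i'+\tau b_i$. For small $\tau>0$, the sums arising from different pairs lie in disjoint closed intervals. Place a rescaled copy of $q$ on each interval and interpolate between them.

This construction breaks the range of the factor into separate pieces, as does the Kolmogorov-Arnold construction. The next assumption excludes that, and it also excludes redundant factors.

**Assumption 2.1 (Regularity).** The link $q$ is continuously differentiable on $\mathbb R^k$. There are bounded connected open sets $A,B\subset\mathbb R^k$ such that $\{a_t\}$ is a dense subset of $\bar A$ and $\{b_i\}$ is a dense subset of $\bar B$. Moreover:

(i) for each $a\in\bar A$, the vectors $\nabla q(a+b)$, $b\in B$, span $\mathbb R^k$;

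(ii) for distinct $a,a'\in\bar A$, the functions $q(a+\cdot)$ and $q(a'+\cdot)$ differ somewhere on $B$.

Both conditions also hold with $A$ and $B$ interchanged.

Condition (ii) says that different factor values lead to different returns. Condition (i) is its first-order version and plays the role of the rank condition in linear models. Write $S=A+B$.

**Definition 2.1 (Exceptional Links).** The link is *exceptional* if it satisfies one of the following equations for all $y\in S$:

$$\nabla q(y)^\top\big(e^{\mu^\top y}\xi-\eta\big)=0,\tag{3}$$

for some non-zero $\mu\in\mathbb C^k$ and linearly independent $\xi,\eta\in\mathbb C^k$; or

$$\nabla q(y)^\top\big(\Gamma(x,y)+Px\big)=0\quad\text{for all }x\in\mathbb R^k,\tag{4}$$

for some non-zero symmetric bilinear map $\Gamma\colon\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ and some real matrix $P$.

For example, the linear model has $q(y)=\sum_je^{y_j}$. For $k\ge2$ it satisfies (3), with $\xi,\eta$ the first two coordinate vectors and $\mu=\eta-\xi$.

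**Theorem 2.1 (Identification).** *Let representation (2) satisfy Assumption 2.1.*

*(i) Every other regular representation $M_{it}=\tilde q(\tilde a_t+\tilde b_i)$, $i,t\ge1$, has the same number of factors $k$.*

*(ii) If $q$ is not exceptional, then every such representation satisfies*

$$\tilde a_t=Ha_t+c,\qquad\tilde b_i=Hb_i+c'\qquad\text{for all }i,t,\tag{5}$$

*for an invertible matrix $H$ and vectors $c,c'$.*

*(iii) If (3) or (4) holds on a neighborhood of $\bar S$, then there is a regular representation, with the same link, that is not of the form (5).*

If $q$ is real analytic near $\bar S$, equations (3) and (4) extend from $S$ to such a neighborhood. The theorem then gives a necessary and sufficient condition. For other exceptional links, the construction in (iii) still works on arbitrary compact subsets of $A$ and $B$.

The freedom in (5) is unavoidable because the link can absorb it. In the HFL model it amounts to rescaling $f_t$ and $\lambda_i$ and raising them to a common power.

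**Proposition 2.1 (Which Links Are Exceptional).** *Let Assumption 2.1 hold.*

*(i) If $k=1$, the link is not exceptional.*

*(ii) If $q$ has a strict local maximum or minimum in $S$, it is not exceptional.*

*(iii) There is a finite-dimensional space of smooth functions, depending only on $S$, such that $q+p$ is not exceptional for almost every $p$ in that space.*

*(iv) If $k=2$ and $q$ is exceptional, then after an affine change of $y$ it is locally a function of one of*

$$e^{y_1}\pm e^{y_2},\qquad e^{y_1}\cos y_2,\qquad y_1e^{y_2},\qquad y_1+e^{y_2},\qquad y_1+y_2^2.$$

At $y=a_t+b_i$, each expression in (iv) has the form $x_{t1}z_{i1}+x_{t2}z_{i2}$ or $x_{t1}z_{i1}+x_{t2}+z_{i2}$. These are the linear two-factor index and the linear one-factor index with two-way effects. In each case, the direction of the gradient depends on a single linear combination of $y_1$ and $y_2$. This fails for $h(x_1,x_2)=x_1+x_1^2+x_2$, so one squared term is enough to remove the rotation problem.

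## 3 Estimation

Lemma 2.1 shows that fit alone cannot select the factor. We therefore require the estimated factor to vary continuously with the returns. Define the distance between two periods by

$$\hat d(t,t')^2=\frac1T\sum_{\tau=1}^T\Big(\frac1N\sum_{i=1}^N(r_{it}-r_{it'})r_{i\tau}\Big)^2,$$

and define the distance $\hat d(i,i')$ between two assets symmetrically. Put $n=\min(N,T)$ and $\delta=1/\log\log n$.

Choose greedily a maximal set of periods whose mutual distances exceed $\delta$, and call them *centers*. Do the same for assets. If there are $J$ period centers, let $\hat k$ be the integer nearest to $\log J/\log(1/\delta)$. In what follows, $\hat k$ is used in place of $k$.

Let $s=\lfloor k/2\rfloor+2$, and let $\|g\|_s$ be the $L^2$ Sobolev norm of order $s$ on $\mathbb R^k$. For a constant $L$, let $\mathcal F(L)$ be the convex set of all $(g,\{\alpha_t\},\{\beta_i\})$ such that $\|g\|_s\le L$, $|\alpha_t|\le L$, $|\beta_i|\le L$, and

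$$|\alpha_t-\alpha_{t'}|\le L\big(\hat d(t,t')+\delta\big),\qquad|\beta_i-\beta_{i'}|\le L\big(\hat d(i,i')+\delta\big)$$

for all $t,t',i,i'$. Our estimator $(\hat q,\{\hat a_t\},\{\hat b_i\})$ is any element of $\mathcal F(L)$ that attains

$$\inf_{\mathcal F(L)}\ \frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\big(r_{it}-g(\alpha_t+\beta_i)\big)^2\tag{6}$$

up to $o_P(1/n)$. As in BCLT, the constant $L$ only has to be large enough.

## 4 Rate of Convergence

We let $N,T\to\infty$ with $N/T$ bounded away from zero and infinity, and impose three further assumptions.

**Assumption 4.1 (Idiosyncratic Noise).** The errors have mean zero, and $E(\sum_{i,t}c_{it}\varepsilon_{it})^4\le C(\sum_{i,t}c_{it}^2)^2$ for all constants $c_{it}$. The operator norm of the matrix $(\varepsilon_{it})$ is $O_P(\sqrt n)$.

This holds for independent errors with bounded fourth moments (Latała, 2005). It is preserved when the error matrix is multiplied on either side by a fixed matrix of bounded operator norm. It therefore allows heteroskedasticity and weak dependence in both dimensions.

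**Assumption 4.2 (Factors and Loadings).** Partition $\mathbb R^k$ into a grid of cubes of side $\ell=n^{-1/(k+2)}$. The histogram densities $p_{A,n}$ of $a_1,\dots,a_T$ and $p_{B,n}$ of $b_1,\dots,b_N$ are uniformly bounded and converge in $L^1$ to densities $p_A$ and $p_B$. These vanish outside $A$ and $B$, and are bounded away from zero on compact subsets of $A$ and $B$, respectively.

By Bernstein's inequality, this holds almost surely for independent draws from bounded densities of this kind. The assumption does not involve the order of the periods, so it does not require the factors to be serially independent.

**Assumption 4.3 (Smoothness).** $\|q\|_s<\infty$.

For the HFL model, this asks for two square-integrable derivatives.

To state the result, let $w_{it}=\nabla q(a_t+b_i)$ and

$$\zeta^a_t=\Big(\sum_{i}w_{it}w_{it}^\top\Big)^{-1}\sum_{i}w_{it}\varepsilon_{it},\qquad\zeta^b_i=\Big(\sum_{t}w_{it}w_{it}^\top\Big)^{-1}\sum_{t}w_{it}\varepsilon_{it}.$$

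Thus $\zeta^a_t$ is the first-order error of least squares for $a_t$ when the link and all loadings are known. Likewise, $\zeta^b_i$ is the error for $b_i$ when the link and all factors are known.

To account for (5), let $c$ and $H$ be the intercept and slope in the regression of $\hat a_t$ on $a_t$, and let $c'=N^{-1}\sum_i(\hat b_i-Hb_i)$. Put

$$\check a_t=H^{-1}(\hat a_t-c),\qquad\check b_i=H^{-1}(\hat b_i-c'),\qquad\check q(y)=\hat q(Hy+c+c').$$

**Theorem 4.1 (Rate of Convergence and Oracle Equivalence).** *Let Assumptions 2.1 and 4.1–4.3 hold. Then $P(\hat k=k)\to1$. If in addition $q$ is not exceptional, then for every sufficiently large fixed $L$, both $H$ and $H^{-1}$ are $O_P(1)$, and*

$$\frac1T\sum_{t=1}^T|\check a_t-a_t-\zeta_t^a|^2+\frac1N\sum_{i=1}^N|\check b_i-b_i-\zeta^b_i|^2=o_P(1/n),\tag{7}$$

$$\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\big(\check q(a_t+b_i)-q(a_t+b_i)\big)^2=o_P(1/n).\tag{8}$$

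In particular, the factors converge in root mean square at rate $N^{-1/2}$ and the loadings at rate $T^{-1/2}$. These are the rates of principal components in a linear model. The error in the link is of smaller order. By Proposition 2.1(i), the HFL model needs no condition on exceptional links.

**Remark (Normalization).** Suppose that the true and the estimated log factors are both normalized to have sample mean zero and identity sample covariance, and the log loadings to have sample mean zero. Then $c=c'=0$, and (7) gives $HH^\top=I+O_P(1/n)$. In the HFL model, only a sign remains undetermined. ∎

## 5 Additional Results

### 5.1 Inference

Let $\hat M_{it}=\hat q(\hat a_t+\hat b_i)$ and $\hat w_{it}=\nabla\hat q(\hat a_t+\hat b_i)$, and let $\hat\sigma^2$ be the mean squared residual.

**Corollary 5.1.** *Let all conditions of Theorem 4.1 hold, and let the errors be independent with common variance $\sigma^2>0$.*

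*(i) Uniformly over $t$ outside a deterministic set of $o(T)$ periods,*

$$\sigma^{-1}\Big(\sum_iw_{it}w_{it}^\top\Big)^{1/2}(\check a_t-a_t)\to_dN(0,I_k),\qquad\hat\sigma^{-2}\sum_i\big(\hat w_{it}^\top(\hat a_t-Ha_t-c)\big)^2\to_d\chi^2_k.$$

*The analogous statements hold for the loadings.*

*(ii) For any bounded deterministic weights $x_t$, we have $T^{-1/2}\sum_tx_t(\check a_t-a_t)=o_P(1)$.*

*(iii) $(NT)^{-1}\sum_{i,t}(\hat M_{it}-M_{it})^2=(1+o_P(1))\,k\sigma^2(1/N+1/T)$.*

With Gaussian errors, the variance in (i) is the Cramér-Rao bound for $a_t$ when all other parameters are known. Part (ii) allows estimated log factors to be treated as observed in time-series averages. Part (iii) gives the exact asymptotic error of the fitted returns. The bound of BCLT has an additional logarithm, but it does not require our regularity conditions.

### 5.2 Computation

Problem (6) is not convex, but it can be solved in two steps.

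*Step 1.* Group each period and each asset with its nearest center. Consider all assignments of points of $\delta\mathbb Z^k$ to the groups that satisfy the constraints of $\mathcal F(\log L)$. For each assignment, minimize the criterion over $\|g\|_s\le\log L$. Call the best fit $(g^0,\alpha^0,\beta^0)$, and put $w^0_{it}=\nabla g^0(\alpha^0_t+\beta_i^0)$.

*Step 2.* For $j=0,\dots,\lceil\log_2n\rceil$, let $(g^{j+1},\alpha^{j+1},\beta^{j+1})$ minimize

$$\frac1{NT}\sum_{i,t}\Big(r_{it}-g(\alpha^j_t+\beta^j_i)-w^{0\top}_{it}(\alpha_t-\alpha_t^j+\beta_i-\beta_i^j)\Big)^2$$

over $\mathcal F(L)$, subject to

$$\sum_t(\alpha_t-\alpha^0_t)=0,\qquad\sum_i(\beta_i-\beta_i^0)=0,\qquad\sum_t(\alpha_t-\alpha_t^0)\alpha_t^{0\top}=0.\tag{9}$$

In each minimization, $g$ enters only through its norm and its values at $NT$ given points. It can therefore be taken to be a combination of the Sobolev reproducing kernels at those points. Each problem is then a convex quadratically constrained program with $O(n^2)$ variables and constraints. It is enough to solve it to accuracy $n^{-2}$.

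**Theorem 5.1 (Computation).** *Let all conditions of Theorem 4.1 hold, with $L$ sufficiently large. With probability approaching one, the algorithm solves $n^{o(1)}$ such programs. Its output attains (6) up to $o_P(1/n)$.*

Step 1 establishes polynomial running time and is not meant as a practical recipe. The proof uses it only to obtain a point of $\mathcal F(\log L)$ with consistent fitted values.

### 5.3 Continuous links

With one factor, identification requires no differentiability.

**Proposition 5.1.** *Consider two representations of the same $M$ with $k=1$ and continuous links. Suppose that both satisfy the support condition and part (ii) of Assumption 2.1. In place of part (i), suppose that no $q(a+\cdot)$ is constant on $B$ and no $q(\cdot+b)$ is constant on $A$. Then (5) holds.*

## 6 Conclusion

The Kolmogorov-Arnold theorem reduces any continuous factor model to one factor, but continuity of the link leaves that factor arbitrary. Among regular representations of (1), the number of factors is determined by returns, so the one-factor hypothesis has empirical content. For non-exceptional links, the log factors are determined up to an affine map. Under our sampling and smoothness conditions, they can be estimated as accurately as if the link were known.

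These results hold for each fixed model and are not uniform as the link approaches an exceptional one. Inference for nearly linear models with several factors remains open.

## A Econometrics Appendix

Throughout, $C$ denotes a large constant and $c_0$ a small positive constant. Both may change from line to line. We abbreviate "with probability approaching one" as w.p.a.1, and use outer probability where needed.

### A.1 Proof of Theorem 2.1

We use two consequences of Assumption 2.1.

**(F1)** No non-zero $x\in\mathbb C^k$ satisfies $\nabla q^\top x=0$ on a dense subset of $S$.

**(F2)** The functions $(q(a+\cdot)-q(a'+\cdot))/|a-a'|$, for distinct $a,a'\in\bar A$, have compact closure $\mathcal M$ in $C(\bar B)$, and $0\notin\mathcal M$. Indeed, any sequence of them has a subsequence converging either to a function of the same form or to $x^\top\nabla q(a+\cdot)$ with $|x|=1$.

Let $\mathcal V$ be the space of pairs $(u,v)$ of locally integrable $\mathbb C^k$-valued functions on $A$ and $B$ such that

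$$\nabla q(a+b)^\top\big(u(a)-v(b)\big)=0\quad\text{a.e. on }A\times B.\tag{A.1}$$

**Lemma A.1.** *Let Assumption 2.1 hold, and let $q$ not be exceptional.*

*(i) Every element of $\mathcal V$ has the form $(Ha+c,-Hb+c')$.*

*(ii) Suppose that real locally integrable $u,v,\Delta$ satisfy $\nabla q(a+b)^\top(u(a)+v(b))+\Delta(a+b)=0$ a.e. Then $u(a)=Ha+c$ and $v(b)=Hb+c'$.*

*(iii) Suppose that $q(a+b)=\tilde q(\phi(a)+\psi(b))$ on $A\times B$, where $\phi,\psi$ are Lipschitz maps into $\mathbb R^k$ and $\tilde q$ is $C^1$. Then $\phi(a)=Ha+c$ and $\psi(b)=Hb+c'$. Moreover, $|H^{-1}|\le C\sup|\nabla\tilde q(\phi(a)+\psi(b))|$.*

*Proof.* (i) Take open sets $A'$ and $B'$ with compact closures in $A$ and $B$. By compactness, if they are large enough, then $\int_{B'}(\nabla q\nabla q^\top)(a+b)\,db$ is positive definite for all $a\in\bar A$, and symmetrically for $A'$.

Let $\mathcal V'$ be the space of integrable solutions of (A.1) on $A'\times B'$. Multiply (A.1) by $\nabla q$ and integrate over $B'$. This expresses $u$ as the image of $v$ under an integral operator with a uniformly continuous kernel. The same is true with $u$ and $v$ interchanged. Thus $\mathcal V'$ consists of fixed points of a compact operator. It is finite-dimensional, and its elements are continuous.

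If $(u,v)\in\mathcal V$, then $(u(\cdot+x),v(\cdot-x))\in\mathcal V'$ for small $x$. A finite-dimensional space is closed under convergence of distributions, so difference quotients give

$$D_j(u,v):=(\partial_ju,-\partial_jv)\in\mathcal V'.$$

Since the sets $A'$ and $B'$ exhaust $A$ and $B$, each $D_j$ maps $\mathcal V$ into itself. All derivatives of $u$ therefore span a finite-dimensional space on $A'$. A basis of that space solves a first-order linear system with constant coefficients in each variable, so $u$ is analytic, and so is $v$. As $A$ and $B$ are connected, restriction from $\mathcal V$ to $\mathcal V'$ is injective. Hence $\mathcal V$ is finite-dimensional.

The operators $D_j$ commute. If one of them is not nilpotent, they have a joint eigenvector whose vector of eigenvalues $\mu$ is non-zero. This eigenvector is $(e^{\mu^\top a}\xi,e^{-\mu^\top b}\eta)$, and (A.1) becomes (3). The vectors $\xi,\eta$ are independent by (F1). This makes $q$ exceptional, a contradiction. So all $D_j$ are nilpotent, and $\mathcal V$ consists of polynomials.

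By (F1), a constant pair in $\mathcal V$ has equal components. Suppose that some pair has degree at least two. By differentiating and taking real or imaginary parts, we obtain a real pair of degree exactly two. Its images under $D_jD_l$ are constant pairs, so

$$u(a)=\tfrac12\Gamma(a,a)+H_1a+c,\qquad v(b)=\tfrac12\Gamma(b,b)+H_2b+c',$$

with the same symmetric $\Gamma\ne0$. Applying $\sum_jx_jD_j$ and using (A.1) gives (4) with $P=H_1+H_2$, a contradiction. Thus every pair is affine. Applying $D_j$ once more shows that its two linear parts are opposite.

(ii) Subtract the equation from its version at $(a+x,b-x)$. The function $\Delta$ cancels, and difference quotients show as above that $(\partial_xu,\partial_xv)\in\mathcal V$ for every direction $x$. By (i),

$$\partial_xu(a)=\Gamma(x,a)+H_1x,\qquad\partial_xv(b)=-\Gamma(x,b)+H_2x.$$

Here $\Gamma$ is the second derivative of $u$, so it is symmetric. Now (A.1) is (4) with $P=H_1-H_2$. Hence $\Gamma=0$, and $H_1=H_2$ by (F1).

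(iii) By Rademacher's theorem, $\phi$ and $\psi$ are differentiable almost everywhere. At points of differentiability,

$$\nabla q(a+b)^\top=\nabla\tilde q^\top D\phi(a)=\nabla\tilde q^\top D\psi(b).$$

Assumption 2.1(i) gives $|x|\le C\sup|\nabla\tilde q|\,|D\phi(a)x|$, and similarly for $\psi$. So $U=(D\phi)^{-1}$ and $V=(D\psi)^{-1}$ exist and are bounded, and $(Ux,Vx)\in\mathcal V$ for every $x$.

By (i), $U$ agrees almost everywhere with an affine function. Its inverse is essentially bounded, so this function is invertible throughout $A$. Thus $\phi$ is a smooth local diffeomorphism.

Fix $a_0\in A$ and write $U(a)U(a_0)^{-1}x=x+\Gamma(x,a-a_0)$, with $\Gamma$ bilinear. These vector fields, indexed by $x$, are pullbacks under $\phi$ of constant fields, so they commute. Evaluating their Lie brackets at $a_0$ shows that $\Gamma$ is symmetric. By (i), $V(b)U(a_0)^{-1}x=-\Gamma(x,b)+P'x$ for some matrix $P'$. So (A.1) again takes the form (4), and $\Gamma=0$. Thus $U$ and $V$ are constant, and they are equal by (F1). ∎

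We now prove the theorem. By (F2), $\sup_i|M_{it}-M_{it'}|$ is bounded above and below by multiples of $|a_t-a_{t'}|$. The same holds for $|\tilde a_t-\tilde a_{t'}|$. The map $a_t\mapsto\tilde a_t$ therefore extends to a bi-Lipschitz bijection $\phi$ between the closures of the two factor domains. Such maps preserve Hausdorff dimension, which proves (i).

The same argument gives a map $\psi$ for the loadings. By continuity, $q(a+b)=\tilde q(\phi(a)+\psi(b))$, and Lemma A.1(iii) proves (ii).

For (iii), we construct real smooth vector fields $u,v$, with $u$ not affine, that satisfy (A.1) whenever $a+b$ is near $\bar S$. Under (3), take the real or the imaginary part of $(e^{\mu^\top a}\xi,e^{-\mu^\top b}\eta)$. Under (4), take $u(a)=\Gamma(a,a)+Pa$ and $v(b)=\Gamma(b,b)+Pb$, so that

$$u(a)-v(b)=\Gamma(a-b,a+b)+P(a-b).$$

Let $\phi_\tau$ and $\psi_\tau$ be the flows of $u$ and $-v$. For small $\tau$, differentiation in $\tau$ shows that $q(\phi_\tau(a)+\psi_\tau(b))=q(a+b)$ near $\bar A\times\bar B$. The flows are diffeomorphisms, so the new representation is regular. If $\phi_\tau$ were affine on $A$ for all small $\tau$, then $u$ would be affine. Hence (5) fails for some $\tau$. ∎

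### A.2 Proofs of Propositions 2.1 and 5.1

*Proposition 2.1(i).* When $k=1$, there are no two independent vectors, and (4) contradicts (F1).

*(ii)* Let $y_0$ be a strict local maximum; a minimum is treated in the same way. A smooth real vector field orthogonal to $\nabla q$ has flow lines in level sets of $q$, so it vanishes at $y_0$. Applied to real and imaginary parts, this excludes (3), whose field never vanishes.

Under (4), the fields must equal $\Gamma(x,y-y_0)$. For small $\kappa>0$, the component $O$ of $\{q>q(y_0)-\kappa\}$ containing $y_0$ has compact closure in $S$. It is invariant under these flows, which are linear in $y-y_0$. The flows therefore preserve volume and the positive definite matrix $\Sigma=\int_O(y-y_0)(y-y_0)^\top dy$. It follows that $\Gamma(x,y)^\top\Sigma^{-1}z$ is antisymmetric in $(y,z)$. It is also symmetric in $(x,y)$, and a trilinear form with both properties is zero.

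*(iii)* Take $m>k^2+7k$ points $y_j\in S$, no $k+1$ of which lie on a hyperplane. Choose $km$ smooth functions such that the map from their span to $(\nabla p(y_j))_{j\le m}\in\mathbb R^{km}$ is bijective.

The gradient of an exceptional link is orthogonal either to a field from (3), which has $6k$ real parameters, or to a non-zero affine field, which has $k^2+k$. In both cases the field is non-zero at $m-k$ or more of the points. At each such point, its real or imaginary part imposes a non-trivial linear restriction on the gradient. The vectors of gradients of exceptional links thus lie in finitely many smooth images of manifolds of dimension at most $(k^2+6k)+km-(m-k)<km$. These images have measure zero.

*(iv)* Suppose that (3) holds, with field $X$. Where $\nabla q\ne0$, the vectors $X$ and $\bar X$ are parallel, so $\det(X,\bar X)=0$ on an open set. If $\mu$ is neither real nor imaginary, this determinant is a combination of four distinct exponentials. Then $\det(\xi,\bar\xi)=\det(\eta,\bar\xi)=0$, which contradicts independence.

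If $\mu$ is real, we can take $\xi,\eta$ real by passing to real or imaginary parts. They remain independent by (F1). In the basis $\xi,\eta$, the field has the first integral

$$\int_0^{y_1}e^{-\mu_1x}dx+\int_0^{y_2}e^{\mu_2x}dx,$$

and $q$ is locally a function of it. This gives $e^{y_1}\pm e^{y_2}$ or $y_1+e^{y_2}$.

If $\mu=2\mathrm i\omega$ with $\omega$ real, multiply $X$ by $e^{-\mathrm i\omega^\top y}$ and take a non-zero real or imaginary part. This yields the field $\sin(\omega^\top y)\xi_1+\cos(\omega^\top y)\xi_2$, with $\xi_1,\xi_2$ independent by (F1). After shifting $y$ and rescaling the field, we have $\omega^\top\xi_1=0$ and $\omega^\top\xi_2=1$. In this basis, the first integral is $e^{y_1}\cos y_2$.

Suppose that (4) holds. The matrix of $x\mapsto\Gamma(x,y)+Px$ has entries affine in $y$ and determinant identically zero. It is therefore the product of a polynomial column and a polynomial row, one of which is constant. By (F1) the column is not constant, so the row is a constant $\omega^\top$. Symmetry of $\Gamma$ forces the column to be $(\omega^\top y)\xi+\eta$, and $\xi,\eta$ are independent by (F1). In this basis, the first integral is $y_1-\omega_2y_2^2/2$ if $\omega_1=0$, and $(\omega^\top y+\omega_2/\omega_1)e^{-\omega_1y_2}$ otherwise. These are the two remaining cases. ∎

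*Proposition 5.1.* The closure in $\ell^\infty$ of the set of sequences $(M_{it})_{i\ge1}$ is a homeomorphic image of each closed factor interval. The same holds for the loadings. So $q(a+b)=\tilde q(\phi(a)+\psi(b))$ for homeomorphisms $\phi$ and $\psi$.

Only countably many level sets of $\tilde q$ contain an interval. Let $Y$ be the set of $y\in S$ for which $q(y)$ is not one of these levels. For $y\in Y$, the continuous function $\phi(a)+\psi(y-a)$ must equal a constant $\chi(y)$ on the interval $A\cap(y-B)$.

Fix $a_0\in A$. Since $q(a_0+\cdot)$ is not constant, $Y\cap(a_0+B)$ is uncountable. It thus contains a point $y$ and distinct points $y_j\to y$. For $a$ in a fixed neighborhood of $a_0$ and large $j$,

$$\phi(a+y_j-y)-\phi(a)=\chi(y_j)-\chi(y).$$

Dividing by $y_j-y$ and taking limits shows that the distributional derivative of $\phi$ is locally constant. So $\phi$ is affine, and similarly so is $\psi$. Their slopes agree because $\phi(a)+\psi(y-a)$ is constant. ∎

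### A.3 Auxiliary lemmas

In this section, all conditions of Theorem 4.1 hold. Lemma A.2 does not use the condition that $q$ is not exceptional.

For arrays, let $\langle F,F'\rangle=(NT)^{-1}\sum_{i,t}F_{it}F'_{it}$, with norm $\|F\|$. For a collection $e=(\{u_t\},\{v_i\})$ of vectors, write $e_{it}=u_t+v_i$, let $\|e\|_\infty$ be the largest of their lengths, and put

$$\|e\|^2=\frac1T\sum_t|u_t|^2+\frac1N\sum_i|v_i|^2,\qquad G(e)=\Big(\frac1T\sum_tu_t,\ \frac1N\sum_iv_i,\ \frac1T\sum_tu_ta_t^\top\Big).$$

We write $g(e)$ for the array $g(e_{it})$ and $V\cdot e$ for the array $V_{it}^\top e_{it}$. Let $\theta=(\{a_t\},\{b_i\})$, $\vartheta=(\{\alpha_t\},\{\beta_i\})$ and $\zeta=(\{\zeta^a_t\},\{\zeta^b_i\})$.

Let $\mathcal C(R)$ be defined like $\mathcal F(R)$, but with $|a_t-a_{t'}|$ and $|b_i-b_{i'}|$ in place of $\hat d$. We take $R\ge1$ large enough that $(q,\theta)\in\mathcal C(R)$.

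Since $s-5/4>k/2$, the Cauchy-Schwarz inequality bounds the Fourier transform $\widehat F$ of a function $F$ by

$$\int(1+|\omega|)^{1/4}|\widehat F(\omega)|\,d\omega\le C\|F\|_{s-1}.\tag{A.2}$$

In particular, the functions in a $\|\cdot\|_s$-ball have uniformly bounded and uniformly Hölder gradients. Also, by Assumption 4.2, the empirical distributions of $a_t$ and $b_i$ converge weakly to distributions with supports $\bar A$ and $\bar B$.

**Lemma A.2 (Distances).** *W.p.a.1, for all $t,t'$,*

$$c_0|a_t-a_{t'}|-n^{-1/5}\le\hat d(t,t')\le C|a_t-a_{t'}|+n^{-1/5},$$

*and the same holds for assets.*

*Proof.* View $r$, $M$ and $\varepsilon$ as $N\times T$ matrices with columns $r_t,M_t,\varepsilon_t$. Then $\hat d(t,t')=|r^\top(r_t-r_{t'})|/(N\sqrt T)$, and

$$r^\top r_t-M^\top M_t=\varepsilon^\top r_t+M^\top\varepsilon_t.$$

The first term has length at most $\|\varepsilon\|_{op}(|M_t|+\|\varepsilon\|_{op})=O_P(n)$, uniformly in $t$. The second satisfies $E|M^\top\varepsilon_t|^4\le Cn^4$, so its maximum over $t$ is $O_P(n^{5/4})$. Thus $\hat d$ is uniformly within $O_P(n^{-1/4})$ of its noiseless version.

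Each $m\in\mathcal M$ is a non-zero limit of linear combinations of the functions $q(a+\cdot)$. It cannot be orthogonal to all of them in $L^2(p_B)$. By compactness,

$$\int\Big(\int m(b)q(a+b)p_B(b)\,db\Big)^2p_A(a)\,da$$

is bounded above and away from zero on $\mathcal M$. Its sample analogue converges uniformly on $\mathcal M$, which proves the claim. ∎

**Lemma A.3 (Consistency).** *Let $(g,\vartheta)\in\mathcal C(R)$ be a sequence with $\|g(\vartheta)-M\|\to0$. Define $H,c,c'$ and $(\check g,\check\vartheta)$ from it as in Section 4. Then eventually $|H|,|H^{-1}|,|c|,|c'|\le CR$, with $C$ independent of $R$. Moreover,*

$$G(\check\vartheta-\theta)=0,\qquad\|\check\vartheta-\theta\|_\infty\to0,\qquad\|(\check g-q)(\theta)\|\to0.$$

*Proof.* Each coordinate $\alpha_{tj}$ is within $R\delta$ of the value at $a_t$ of the $R$-Lipschitz function $\min_{t'}(\alpha_{t'j}+R|\cdot-a_{t'}|)$. By the Arzelà-Ascoli theorem, every subsequence has a further subsequence along which $\alpha_t-\phi(a_t)\to0$ and $\beta_i-\psi(b_i)\to0$ uniformly, and $g\to\tilde q$ locally in $C^1$. Here $\phi$ and $\psi$ are $CR$-Lipschitz.

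By weak convergence and continuity, $q(a+b)=\tilde q(\phi(a)+\psi(b))$. Lemma A.1(iii) shows that $\phi$ and $\psi$ are affine with a common slope, and their coefficients satisfy the stated bounds. The quantities $H,c,c'$ converge to these coefficients, which gives the two limits. The identity for $G$ follows from the normal equations. ∎

**Lemma A.4 (Stability).** *Let $\bar\ell=\ell\log n$, and note that $\bar\ell^{\,s}=o(n^{-1/2})$. There is a constant $C$ such that, for all large $n$ and all $e$ and $\Delta$,*

$$\|e\|\le C\big(\|w\cdot e+\Delta(\theta)\|+|G(e)|+\bar\ell^{\,s}\|\Delta\|_s\big).$$

*Proof.* If not, then along a subsequence there are $e$ and $\Delta$ with $\|e\|=1$ for which all three terms on the right tend to zero. In particular, $\|\Delta(\theta)\|\le C$.

Draw $t$ uniformly, and draw $X$ uniformly from the histogram cell of $a_t$. Independently, draw $(i,Y)$ in the same way. Then $X$ and $Y$ have densities $p_{A,n}$ and $p_{B,n}$, which converge in $L^2$, and $|X+Y-\theta_{it}|\le C\ell$. The density of $X+Y$ is bounded. It converges uniformly to $p_A*p_B$, which is continuous and positive on $S$.

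*Step 1: passing from the sample to the continuum.* Fix a compact set $S'\subset S$. Consider the grid cubes $Q$ of side $\bar\ell$ that meet $S'$, and let $Q^*$ be the concentric cube of side $3\bar\ell$. Each $Q$ contains at most a fraction $C\bar\ell^k$ of the points $\theta_{it}$. For large $n$, any subcube of fixed relative size contains at least a fraction $c_0\bar\ell^k$.

Since $s>1+k/2$, the Bramble-Hilbert lemma and Sobolev embedding (Brenner and Scott, 2008, Chapter 4) give a polynomial $\pi$ of degree less than $s$ such that

$$\sup_{Q^*}\big(|\Delta-\pi|^2+\bar\ell^2|\nabla(\Delta-\pi)|^2\big)\le C\bar\ell^{\,2s-k}\int_{Q^*}|\nabla^s\Delta|^2.$$

By equivalence of norms on such polynomials, $\sup_{Q^*}(|\pi|+\bar\ell|\nabla\pi|)\le C\sup_Q|\pi|$. Hence $|\pi|\ge\frac12\sup_Q|\pi|$ on a subcube of fixed relative size, and so

$$\bar\ell^k\sup_Q\pi^2\le\frac C{NT}\sum_{\theta_{it}\in Q}\pi(\theta_{it})^2.$$

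Combining these bounds and summing over $Q$, we obtain

$$\sum_Q\bar\ell^k\sup_{Q^*}\big(\Delta^2+\bar\ell^2|\nabla\Delta|^2\big)\le C\big(\|\Delta(\theta)\|^2+\bar\ell^{\,2s}\|\Delta\|_s^2\big)\le C.$$

Thus $\Delta$ is bounded in $L^2(S')$, and

$$E\big[1\{X+Y\in S'\}(\Delta(X+Y)-\Delta(\theta_{it}))^2\big]\le C(\ell/\bar\ell)^2\to0.$$

Since $\nabla q$ is uniformly continuous, it follows that

$$E\Big[\chi(X+Y)\big(\nabla q(X+Y)^\top(u_t+v_i)+\Delta(X+Y)\big)^2\Big]\to0\tag{A.3}$$

for every continuous $\chi\ge0$ with compact support in $S$.

*Step 2: the weak limits vanish.* Put $U_n(x)=E[u_t\mid X=x]\,p_{A,n}(x)$, and define $V_n$ similarly. These functions are bounded in $L^2$, and

$$\int_{A^c}|U_n|\le\Big(\int_{A^c}p_{A,n}\Big)^{1/2}\to0.$$

Along a subsequence, $U_n$ and $V_n$ converge weakly to functions $up_A$ and $vp_B$, where $u$ and $v$ are locally square integrable on $A$ and $B$. We may also assume that $\Delta$ converges weakly in $L^2_{loc}(S)$ to some $\Delta_\infty$.

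Multiply the residual in (A.3) by a continuous function of $(X,Y)$ with compact support in $A\times B$, and take expectations. In the limit, we obtain

$$\nabla q(x+y)^\top(u(x)+v(y))+\Delta_\infty(x+y)=0\quad\text{a.e.}$$

By Lemma A.1(ii), $u(x)=Hx+c$ and $v(y)=Hy+c'$. Since $G(e)\to0$, the integrals $\int up_A$, $\int vp_B$ and $\int ux^\top p_A$ vanish. The covariance matrix of $p_A$ is non-singular, so $u=v=0$.

*Step 3: the cross terms vanish.* Expand the square in (A.3). The cross term between $u_t$ and $v_i$ is a multiple of

$$\iint U_n(x)^\top(\chi\nabla q\nabla q^\top)(x+y)V_n(y)\,dx\,dy.$$

It tends to zero because $U_n$ and $V_n$ converge weakly to zero and the kernel defines a compact operator on bounded domains.

The cross term between $u_t$ and $\Delta$ is a multiple of $\int U_n^\top F_n$, where

$$F_n(x)=\int(\chi\Delta\nabla q)(x+y)\,p_{B,n}(y)\,dy.$$

The functions $F_n$ are uniformly bounded and converge pointwise, so they converge in $L^2$ on bounded sets. This term therefore tends to zero as well. The same holds for the cross term between $v_i$ and $\Delta$. Consequently,

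$$E\big[\chi\,(\nabla q^\top u_t)^2\big]+E\big[\chi\,(\nabla q^\top v_i)^2\big]\to0.\tag{A.4}$$

Now $\bar A+B\subset S$ and $A+\bar B\subset S$. By Assumption 2.1(i) and compactness, we can choose $\chi$ so that $\int(\chi\nabla q\nabla q^\top)(x+y)p_B(y)\,dy\succeq c_0I$ for all $x\in\bar A$, and symmetrically for $\bar B$. For large $n$, the left side of (A.4) is then at least $c_0\|e\|^2/2$. This is a contradiction. ∎

For the last lemma, put $Z=w\cdot\zeta$ and $\tilde\varepsilon=\varepsilon-Z$, and define

$$\mathcal U(\rho)=\{(g,\vartheta)\in\mathcal C(R):\ \|\vartheta-\theta\|\le\rho,\ \|(g-q)(\theta)\|\le\rho\}.$$

**Lemma A.5 (Noise).**

*(i) We have $\|\zeta\|=O_P(n^{-1/2})$, $\|\zeta\|_\infty=O_P(n^{-1/4})$ and $G(\zeta)=O_P(1/n)$.*

*(ii) Uniformly over $(g,\vartheta)\in\mathcal C(R)$ and all $e$,*

$$|\langle\varepsilon,g(\vartheta)\rangle|=O_P(n^{-1/2}),\qquad|\langle\varepsilon,\nabla g(\vartheta)\cdot e\rangle|\le O_P(n^{-1/2})\|e\|.$$

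*(iii) Uniformly over $e$, we have $|\langle\tilde\varepsilon,w\cdot e\rangle|\le O_P(1/n)\|e\|$.*

*(iv) Let $\rho_n\to0$, and put $V=\nabla g(\vartheta)-w$. Uniformly over $(g,\vartheta)\in\mathcal U(\rho_n)$ and all $e$,*

$$\max_{i,t}|V_{it}|\to0,\qquad|\langle\tilde\varepsilon,V\cdot e\rangle|\le o_P(n^{-1/2})\|e\|,\qquad\langle\tilde\varepsilon,(g-q)(\theta)\rangle=o_P(1/n).$$

*Proof.* (i) For large $n$, the matrices $N^{-1}\sum_iw_{it}w_{it}^\top$ and $T^{-1}\sum_tw_{it}w_{it}^\top$ are uniformly positive definite. Each component of $\zeta$ thus has fourth moment $O(n^{-2})$. Also, $G(\zeta)$ is linear in $\varepsilon$ with coefficients of order $n^{-2}$.

(ii) Let $\nu=\|\varepsilon\|_{op}/\sqrt{NT}=O_P(n^{-1/2})$. For any complex $x_t$ and $z_i$,

$$\Big|\frac1{NT}\sum_{i,t}\varepsilon_{it}x_tz_i\Big|\le\nu\Big(\frac1T\sum_t|x_t|^2\Big)^{1/2}\Big(\frac1N\sum_i|z_i|^2\Big)^{1/2}.\tag{A.5}$$

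Fourier inversion writes $g(\vartheta)$ and $\nabla g(\vartheta)$ as integrals of the products $e^{\mathrm i\omega^\top\alpha_t}e^{\mathrm i\omega^\top\beta_i}$. Now apply (A.5) and (A.2).

(iii) Let $\Pi_a$ and $\Pi_b$ be the orthogonal projections onto arrays of the forms $w_{it}^\top u_t$ and $w_{it}^\top v_i$. Then $Z=(\Pi_a+\Pi_b)\varepsilon$, so $\Pi_a\tilde\varepsilon=-\Pi_a\Pi_b\varepsilon$. The projection $\Pi_a$ connects only entries of the same period, and $\Pi_b$ only entries of the same asset. Hence $\operatorname{tr}(\Pi_a\Pi_b)$ is the sum of the products of their diagonal entries, which is $O(1)$. It follows that

$$E\|\Pi_a\tilde\varepsilon\|^2\le C\operatorname{tr}(\Pi_a\Pi_b)/(NT)=O(n^{-2}).$$

The same bound holds for $\Pi_b\tilde\varepsilon$.

(iv) The compactness argument in Lemma A.3, together with full support, shows that $\|\vartheta-\theta\|_\infty\to0$ and $\sup_{\bar S}|\nabla g-\nabla q|\to0$ uniformly on $\mathcal U(\rho_n)$. This proves the first claim.

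For the second claim, fix $\kappa>0$. Split the periods into at most $K(\kappa)$ groups, within each of which $(a_t,\alpha_t)$ varies by at most $\kappa$. Choose a representative of each group, and do the same for assets. Let $V^\circ_{it}$ be the entry of $V$ at the representatives of $i$ and $t$.

We have $|e^{\mathrm i\omega^\top x}-e^{\mathrm i\omega^\top x'}|\le2(|\omega||x-x'|)^{1/4}$. Applying the argument of (ii) to both $\nabla g$ and $\nabla q$ therefore gives

$$|\langle\varepsilon,(V-V^\circ)\cdot e\rangle|\le C\kappa^{1/4}\nu\|e\|.$$

Applying (A.5) block by block gives $|\langle\varepsilon,V^\circ\cdot e\rangle|\le CK(\kappa)^2\max|V_{it}|\,\nu\|e\|$. Finally, $|\langle Z,V\cdot e\rangle|\le C\|Z\|\max|V_{it}|\,\|e\|$. Let $n\to\infty$ and then $\kappa\to0$.

For the third claim, $\tilde\varepsilon=(I-\Pi_a-\Pi_b)\varepsilon$ implies that $E|\langle\tilde\varepsilon,W\rangle|^2\le C\|W\|^2/n^2$ for every deterministic array $W$. By Fourier inversion, simultaneously for all functions $F$,

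$$|\langle\tilde\varepsilon,F(\theta)\rangle|\le C\|F\|_{s-1}\Big(\int\frac{|\langle\tilde\varepsilon,e^{\mathrm i\omega^\top\theta}\rangle|^2}{(1+|\omega|^2)^{s-1}}\,d\omega\Big)^{1/2}=\|F\|_{s-1}\,O_P(1/n).$$

Multiply the functions $g-q$ by a fixed smooth cutoff equal to one on $\bar S$. By Rellich's theorem, they then lie in a fixed $\|\cdot\|_{s-1}$-compact set. The family therefore has a $\kappa$-net, consisting of its own members, whose size is bounded independently of $n$. Each member of the net contributes $O_P(\rho_n/n)$, and the approximation contributes $\kappa\,O_P(1/n)$. Again let $n\to\infty$ and then $\kappa\to0$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 5.1

*Number of factors.* By Lemma A.2, w.p.a.1 the factor values at the centers are $c_0\delta$-separated, so $J\le C\delta^{-k}$. Every $a_t$ is within $C\delta$ of the value at some center. Each such ball contains at most $C\delta^kT$ periods, because the histogram is bounded. Hence $J\ge c_0\delta^{-k}$, and $\hat k=k$ w.p.a.1.

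*Localization.* By Lemmas A.2 and A.5(i), for large $L$ the set $\mathcal F(L)$ contains both $(q,\theta)$ and $(q,\theta+\zeta)$ w.p.a.1, and it is contained in $\mathcal C(CL)$. Comparing the estimator with $(q,\theta)$ and using Lemma A.5(ii) gives $\|\hat M-M\|=o_P(1)$.

Lemma A.3 now bounds $H$ and $H^{-1}$. It also shows that, for some $R$ and some deterministic $\rho_n\to0$ with $\rho_n\ge n^{-1/5}$, the transformed estimator $(\check q,\{\check a_t\},\{\check b_i\})$ lies in $\mathcal U(\rho_n)$ w.p.a.1. The transformation does not change the fitted values.

*Expansion.* For any array $F$, we have the identity

$$\|r-F\|^2=Q_0+\|F-M-Z\|^2-2\langle\tilde\varepsilon,F-M\rangle,\tag{A.6}$$

where $Q_0=\|\tilde\varepsilon\|^2+2\langle\tilde\varepsilon,Z\rangle$. For $(g,\vartheta)\in\mathcal U(\rho_n)$, put $\Delta=g-q$ and $e=\vartheta-\theta$. Then

$$g(\vartheta)-M=\Delta(\theta)+w\cdot e+\int_0^1\big(\nabla g(\theta+\tau e)-w\big)\cdot e\,d\tau.\tag{A.7}$$

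Each pair $(g,\theta+\tau e)$ lies in $\mathcal U(\rho_n)$. By Lemma A.5(iii)–(iv), the integral has norm $o(1)\|e\|$, and uniformly on $\mathcal U(\rho_n)$,

$$\|r-g(\vartheta)\|^2=Q_0+\|g(\vartheta)-M-Z\|^2+o_P(n^{-1/2})\big(\|e\|+n^{-1/2}\big).\tag{A.8}$$

At $(q,\theta+\zeta)$, the right side equals $Q_0+o_P(1/n)$.

Now let $\Delta$ and $e$ refer to the transformed estimator, and put $x=\|\hat M-M-Z\|$. Near-optimality and (A.8) give

$$x^2\le o_P(n^{-1/2})\big(\|e\|+n^{-1/2}\big).$$

Since $G(e)=0$, Lemma A.4 and (A.7) give $\|e\|\le Cx+O_P(n^{-1/2})$. Together these inequalities imply that $x=o_P(n^{-1/2})$ and $\|e\|=O_P(n^{-1/2})$. Returning to (A.7), we find

$$\|\Delta(\theta)+w\cdot(e-\zeta)\|=o_P(n^{-1/2}).$$

Apply Lemma A.4 to $e-\zeta$, using $G(e-\zeta)=O_P(1/n)$. This proves (7), and (8) follows from the last display. The argument also shows that the infimum in (6) equals $Q_0+o_P(1/n)$. ∎

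*Corollary 5.1.* Let $R_t=n|\check a_t-a_t-\zeta_t^a|^2$. By (7) and bounded convergence, $T^{-1}\sum_tE\min(1,R_t)\to0$. By Markov's inequality, $R_t\to0$ in probability uniformly outside a deterministic set of $o(T)$ periods. Lyapunov's central limit theorem applies to $\zeta^a_t$, uniformly in $t$. Also, $\max_{i,t}|H^\top\hat w_{it}-w_{it}|=o_P(1)$ by Lemma A.5(iv), and $\hat\sigma^2\to\sigma^2$ in probability. This proves (i).

Part (ii) follows from (7), the Cauchy-Schwarz inequality, and the bound $E|T^{-1/2}\sum_tx_t\zeta^a_t|^2=O(1/n)$.

For (iii), we have shown that $\|\hat M-M-Z\|=o_P(n^{-1/2})$. The quantity $N\|\Pi_a\varepsilon\|^2$ is an average of $T$ independent variables with mean $k\sigma^2$ and bounded variance, so it converges to $k\sigma^2$. So does $T\|\Pi_b\varepsilon\|^2$. The cross term in $\|Z\|^2$ is at most $2\|\Pi_a\varepsilon\|\,\|\Pi_a\Pi_b\varepsilon\|=O_P(n^{-3/2})$. ∎

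### A.5 Proof of Theorem 5.1

*The starting point.* W.p.a.1 there are $O(\delta^{-k})$ groups, so Step 1 examines $(C/\delta)^{C\delta^{-k}}=n^{o(1)}$ assignments. For large $L$, one admissible assignment gives each group the rounded true value at its center. With $g=q$, its fitted values are within $C\delta$ of $M$. Lemma A.5(ii) then gives $\|g^0(\vartheta^0)-M\|=o_P(1)$. Thus Lemma A.3 applies with $R=C\log L$.

*Choice of coordinates.* Choose $H,c,c'$ so that the collection $(\{H(a_t+\zeta_t^a)+c\},\{H(b_i+\zeta_i^b)+c'\})$ satisfies (9). In terms of sample covariances,

$$H=\operatorname{Cov}(\alpha^0,\alpha^0)\operatorname{Cov}(a+\zeta^a,\alpha^0)^{-1}.$$

These coefficients differ by $o_P(1)$ from those in Lemma A.3. Hence $|H|,|H^{-1}|,|c|,|c'|\le C\log L$ w.p.a.1. The corresponding affine image of $(q,\theta+\zeta)$ lies in $\mathcal F(C(\log L)^C)$, which is contained in $\mathcal F(L)$ for large $L$.

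Now undo this affine map. The criterion in Step 2 and the constraints (9) keep their form. The feasible set lies in a fixed $\mathcal C(R)$ and contains $(q,\theta+\zeta)$. The starting point lies in $\mathcal U(\rho_n)$ for some deterministic $\rho_n\to0$ with $\rho_n\ge n^{-1/5}$. Finally, (9) implies that every feasible $\vartheta=\theta+e$ satisfies

$$|G(e-\zeta)|\le C\rho_n\|e-\zeta\|.\tag{A.9}$$

*One iteration.* Let $e^j=\vartheta^j-\theta$, and suppose that $\|e^j\|\le\rho_n$. With $\Delta=g-q$, the fitted array $F$ in Step 2 satisfies

$$F-M=\Delta(\theta)+w\cdot e+\Big[\int_0^1\big(\nabla g(\theta+\tau e^j)-w\big)\cdot e^j\,d\tau+(w^0-w)\cdot(e-e^j)\Big].\tag{A.10}$$

At every feasible point, the bracket has norm at most $C\rho_n+o(1)\|e\|$. By Lemma A.5(ii), $\langle\varepsilon,F\rangle=O_P(n^{-1/2})$ uniformly. Comparison with $(q,\theta+\zeta)$ shows that the minimizer has $\|F-M\|\le C\rho_n$.

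Lemma A.4 and (A.9) then give $\|e^{j+1}\|+\|\Delta^{j+1}(\theta)\|\le C\rho_n$. So all pairs appearing in (A.10), for both the minimizer and the comparison point, lie in $\mathcal U(C\rho_n)$. Lemma A.5(iii)–(iv) applies to them.

Put $y=\|e^{j+1}\|+\|e^j\|+n^{-1/2}$. At both points, the bracket has norm $o_P(1)y$, and $\langle\tilde\varepsilon,F-M\rangle=o_P(1)y^2$. Comparing the two criteria through (A.6) yields

$$\|\Delta^{j+1}(\theta)+w\cdot(e^{j+1}-\zeta)\|\le o_P(1)\,y.$$

An optimization error of $n^{-2}$ is absorbed in this bound. Apply Lemma A.4 and (A.9) again, and use $\|\zeta\|=O_P(n^{-1/2})$. We obtain

$$\|e^{j+1}-\zeta\|+\|\Delta^{j+1}(\theta)\|\le o_P(1)\big(\|e^j-\zeta\|+n^{-1/2}\big).\tag{A.11}$$

All the bounds used are uniform, so the $o_P(1)$ factor does not depend on $j$. In particular, w.p.a.1 the hypothesis $\|e^j\|\le\rho_n$ propagates to every $j$.

After $\lceil\log_2n\rceil+1$ iterations, the left side of (A.11) is $o_P(n^{-1/2})$. By (A.7) and (A.8), the least squares criterion at the output is $Q_0+o_P(1/n)$. This is the infimum in (6) up to $o_P(1/n)$. ∎

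### A.6 Related Econometrics Literature

For a strictly monotone link of one variable, uniqueness up to affine maps goes back to the theory of additive utility (Debreu, 1960). Horowitz (2001) and Horowitz and Mammen (2011) estimate additive models with an unknown link, and the latter obtain an oracle property. Their regressors are observed and their index is scalar. Bodelet and Shan (2020) estimate a different non-linear factor model, with asset-specific additive functions, by constrained least squares.

Several of our tools come from earlier work. The distance $\hat d$ is the codegree distance used by Auerbach (2022), and it is closely related to that of Zhang, Levina and Zhu (2017). The grouping in Step 1 follows the idea of Bonhomme, Lamadon and Manresa (2022). Step 2 is a Gauss-Newton iteration with a fixed Jacobian.

That finite-dimensional translation-invariant spaces consist of exponential polynomials is classical (Anselone and Korevaar, 1964). Equation (4) says that the linear parts of the affine symmetries of $q$ have a non-zero first prolongation. The last step in the proof of Proposition 2.1(ii) is the standard fact that orthogonal algebras have none (Kobayashi, 1972). The two bilinear indices that appear for $k=2$ also arise in Mikhailichenko's (1972) classification of physical structures, which concerns a different functional equation.
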